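\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Hagg}{H_{\mathrm{agg}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ls}[1]{\langle #1\rangle}

\title{\bf Four Doses, Six Doses, or No Fixed Number: Minimal Designs for Refuting a Composite Exposure under Monotone Responses with Bounded Slope Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies with several treatments often replace them by one composite exposure. A nonzero factorial interaction does not show that this is wrong, because it may vanish on another outcome scale. We ask how many dose combinations are needed to refute the hypothesis that all outcomes are nondecreasing functions of some common additive composite. We assume that the response surface is nondecreasing and Lipschitz, that its slopes in the continuous doses are bounded away from zero, and that each step of a discrete treatment is small enough to be offset by a continuous one. The answer is then four if at least three treatments are continuous, and six if exactly two are. If only one is continuous and the others have at least three joint levels, no fixed number suffices. Our main result is a stability theorem for the additive representation theorems of Debreu and of Luce and Tukey: the distance of the whole surface from the hypothesis is at most a constant times the violation visible at the best four or six doses. The constant depends only on the slope ratio and the number of treatments. For $M$ continuous treatments and a fixed slope ratio of at least three, the worst-case loss from using $K\ge 6$ doses has exact order $1+\log M/\log K$. Under regularity conditions on the outcome distribution, it follows that an exact randomization test based on two or three matched comparisons has optimal sample size and optimal insensitivity to hidden bias, up to constants, among all designs. The best doses depend on the surface, and the cost of locating them is not counted.
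\end{abstract}

\section{Introduction}

\subsection{Background}

Most matching methods handle one treatment at a time. When there are several treatment components, investigators often add them up with chosen weights and match on the total. \citet{zhu} point out that this practice needs a strong assumption: potential outcomes must depend on the components only through the total. They propose to keep the components separate, form matched sets that imitate a $2\times2$ factorial experiment, and estimate main and interaction effects.

Their critique raises a question that their estimands do not answer. Is there \emph{any} additive composite through which the treatments act? A defender of aggregation can respond to a significant interaction by changing the weights, recoding the doses, or transforming the outcome. This is the classical problem of deciding whether an interaction is removable \citep{scheffe,cox}. The hypothesis to be refuted is infinite-dimensional and nonconvex, so one might expect that an efficient study must use more and more dose combinations as the violation gets smaller. We show that, for monotone surfaces with bounded slope ratio in two or more continuous treatments, four or six are enough.

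\subsubsection{Motivating Example}\label{sec:example}

Let $x,y\in[0,1]$ be reductions in work and non-work trips, the two treatments of \citet{zhu}. Consider the mean response surfaces
\[
F_1(x,y)=x+y+xy,\qquad F_2(x,y)=x+y+xy^2 .
\]
Both take the values $0,1,1,3$ at the corners of the square, so a factorial design on the corners has interaction effect $1$ under either. Yet $F_1$ is an increasing function of the composite $\log(1+x)+\log(1+y)$. No additive composite works for $F_2$, because
\[
F_2(1,0)>F_2(0,0.95),\qquad F_2(0,0.5)>F_2(0.45,0),\qquad F_2(0.45,0.95)>F_2(1,0.5),
\]
each by at least $0.05$. The same three levels of $x$ appear on the left and on the right, and so do the same three levels of $y$. If $a(x)+b(y)$ satisfied all three inequalities, adding them would give $0>0$.

Patterns of this kind are well known in measurement theory. For a study design, however, it is not enough that one exists. Its margin determines the sample size and the sensitivity to hidden bias, and that margin could be far smaller than the true departure from aggregation. Our main theorem rules this out.

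\subsection{Our Contributions}

The positive results assume at least two continuous treatments and Condition~\ref{c:slope} below: a monotone surface, bounded slope ratio, and small discrete steps.

\begin{itemize}
\item \textbf{(Study Design)} Let $D$ be the uniform distance of the surface from all surfaces that admit a composite. Some pattern on six doses has margin at least a constant times $D$. With three or more continuous treatments, four doses suffice (Theorem~\ref{t:main}). The loss factor is polynomial in the slope ratio and at most linear in the number $M$ of treatments. It is logarithmic in $M$ when all treatments are continuous.

\item \textbf{(Limits of Design)} The numbers four and six cannot be lowered, and the logarithm cannot be removed. With one continuous treatment and at least three joint levels of the others, no fixed number of doses works (Theorem~\ref{t:lower}).

\item \textbf{(Causal Analysis)} The largest of two or three sign-test $p$-values is valid in finite samples, with or without a bounded hidden bias (Proposition~\ref{p:exact}). Under Condition~\ref{c:outcome} on the outcome distribution, and at suitably located doses, this test needs order $D^{-2}$ units and withstands a hidden bias $\Gamma$ with $\log\Gamma$ of order $D$. No design improves either order (Theorem~\ref{t:power}).
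\end{itemize}

\section{A Brief Review of Existing Approaches and Their Limitations}\label{sec:review}

There are $M\ge2$ treatments, with dose space $\cA=\cA_1\times\dots\times\cA_M$. The first $d$ are continuous, with $\cA_m=[0,1]$. The others are binary or ordinal, with levels coded as a finite set $\cA_m\subset[0,1]$ containing $0$. We call a point of $\cA$ a \emph{dose} and order doses coordinatewise. Unit $n$ has potential outcomes $Y_n(z)$, $z\in\cA$.

A \emph{composite} is a function $w(z)=\sum_m a_m(z_m)$ with every $a_m$ nondecreasing. A surface is \emph{aggregable} if it equals $\varphi\circ w$ for a composite $w$ and a nondecreasing $\varphi$. The null hypothesis is
\[
\Hagg:\quad Y_n(z)=h_n(w(z))\ \text{ for all $n,z$, for some composite $w$ and nondecreasing $h_n$.}
\]
The composite is unknown, and each unit has its own unknown function $h_n$. The hypothesis covers weighted sums of doses with unknown nonnegative weights. It also covers absence of interaction on an unknown outcome scale, with common monotone main effects. Under $\Hagg$, the mean response surface is aggregable.

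\begin{itemize}
\item \textbf{Approach 1 (Linear Contrasts):} The factorial effects of \citet{zhu} are linear in the potential outcomes. For two treatments, no linear inequality among mean responses separates a continuous nondecreasing $F$ from the aggregable surfaces. Indeed, $F$ is an average over $t$ of rescaled indicators $1\{F>t\}$. Each indicator has the form $1\{y-c_t(x)>0\}$ with $c_t$ nonincreasing, so it is aggregable.

\item \textbf{Approach 2 (Models for the Surface):} \citet{tukey} tests for one form of nonadditivity, \citet{scheffe} characterizes removable interaction through derivatives, and \citet{horowitz} estimates smooth additive models with an unknown link. These methods do not say how few doses a study can use, and they do not give exact tests of $\Hagg$.

\item \textbf{Approach 3 (Cancellation Axioms):} This is the closest earlier work. \citet{debreu} and \citet{lucetukey} derive additive representations from \emph{exact} cancellation axioms. Two continuous factors need the six-point double cancellation axiom, related to the Thomsen condition of web geometry, while three or more need only a four-point independence axiom \citep[Chapter~6]{klst}. For finite factors, the full list of cancellation axioms suffices \citep{scott}, but no fixed finite list does \citep{scottsuppes}. \citet{gonzales00,gonzales03} treats mixed factors and shows that one solvable factor does not remove the need for axioms of high order. Tests of the axioms on a given grid are developed by \citet{karabatsos} and \citet{davisstober}.
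\end{itemize}

The qualitative distinction between one, two and three continuous factors therefore comes from measurement theory. Those theorems give no rate at which near-cancellation implies near-additivity, so they give no bound on power. Stability theorems are known on a \emph{given} scale \citep{hyers,kaltonroberts,chierichetti} and for several other axioms of decision theory \citep{chambers}. Here the outcome scale and all dose scales are unknown. To our knowledge, the linear stability bound below, its dependence on the numbers of treatments and doses, and the resulting optimality theorem are new.

\section{The Proposed Study Design: Cancellation Designs and Their Associated Estimands}\label{sec:design}

\subsection{The Estimands: Distance from Aggregation}

For a bounded surface $F:\cA\to\mathbb R$, define
\[
D(F)=\inf_{G}\ \sup_{z\in\cA}|F(z)-G(z)|,\qquad
D_K(F)=\sup_{\cB\subset\cA,\ |\cB|\le K}\ \inf_G\ \max_{z\in\cB}|F(z)-G(z)|,
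\]
where $G$ ranges over aggregable surfaces. Thus $D(F)$ is the error that remains after the best possible aggregation, and $D_K(F)\le D(F)$ is the largest error that can be exhibited using $K$ doses. Neither changes under an increasing recoding of the treatments.

\subsection{Cancellation Designs}

A \emph{cancellation design of order $r$} is a list of comparisons $(p_1,q_1),\dots,(p_r,q_r)\in\cA^2$ such that, for each treatment, its levels in $p_1,\dots,p_r$ are a permutation of its levels in $q_1,\dots,q_r$. Every composite then satisfies
\begin{equation}\label{e:cancel}
\sum_k w(p_k)=\sum_k w(q_k),\qquad\text{so that}\qquad w(p_k)\le w(q_k)\ \text{ for some }k.
\end{equation}
The \emph{margin} of the design is $\min_k\{F(p_k)-F(q_k)\}$. Let $\delta_r(F)\ge0$ be the supremum of the margins over designs of order at most $r$. By \eqref{e:cancel},
\begin{equation}\label{e:easy}
\delta_r(F)\le 2D_{2r}(F)\le 2D(F).
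\end{equation}
We reverse this inequality under the following condition.

\begin{condition}[Bounded Slope Ratio and Small Discrete Steps]\label{c:slope}
There are $0<\ell\le L$, with ratio $\Lambda=L/\ell$, such that raising any one treatment by $t$ raises $F$ by an amount in $[0,Lt]$, and by at least $\ell t$ if the treatment is continuous. Adjacent levels of each discrete treatment are at most $1/\Lambda$ apart.
\end{condition}

The codes of discrete levels may be chosen freely. A binary treatment can be coded $\{0,1/\Lambda\}$, and the condition then says that its effect lies in $[0,\ell]$. Put
\[
r_*=3\ \text{ if } d=2,\qquad r_*=2\ \text{ if } d\ge3 .
\]

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that the following hold whenever $d\ge2$ and $F$ satisfies Condition~\ref{c:slope}.
\begin{enumerate}
\item[(a)] $D(F)\le(2\Lambda)^C\,M\,\delta_{r_*}(F)$.
\item[(b)] If all treatments are continuous, then for every $r\ge r_*$,
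\[
D(F)\le(2\Lambda)^C\Big(1+\frac{\log M}{\log r}\Big)\,\delta_r(F).
\]
\end{enumerate}
\end{theorem}

By \eqref{e:easy}, the linear dependence on $\delta_r$ is the best possible. The main difficulty is accumulation of error. The classical proofs build a scale by laying small equal steps end to end, and each step now carries an error of order $\delta_r$. We instead define the scale by a self-similarity equation under which errors contract. All proofs are in the Appendix.

\subsection{Limits of Design}

\begin{theorem}\label{t:lower}
\begin{enumerate}
\item[(a)] Every nondecreasing $F$ has $D_3(F)=0$. If it depends on only two treatments, then $D_5(F)=0$.
\item[(b)] Let $d=1$, and let the other treatments have at least three joint levels. For every $K$, there is an $F$ satisfying Condition~\ref{c:slope} with $\Lambda=3$, for a suitable coding of the levels, such that $D_K(F)=0<D(F)$.
\item[(c)] Let $d=M\ge10$. There is an $F$ satisfying Condition~\ref{c:slope} with $\Lambda=3$ and $D(F)>0$ such that, for all $K$,
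\[
D_K(F)\le\frac{2\log K}{\log(M/9)}\,D(F).
\]
\end{enumerate}
\end{theorem}

For $d\ge2$, the surface $F_2(z_1,z_2)+\sum_{3\le m\le d}z_m$ has $D>0$ and satisfies Condition~\ref{c:slope} with $\Lambda=3$, for a suitable coding. Theorems~\ref{t:main} and~\ref{t:lower} therefore give Table~\ref{tab}. They also show that, for $d=M$, fixed $\Lambda\ge3$ and $K\ge2r_*$, the worst-case ratio $D(F)/D_K(F)$ has exact order $1+\log M/\log K$.

\begin{table}[ht]
\centering
\caption{The smallest $K$ such that $D(F)>0$ implies $D_K(F)>0$ under Condition~\ref{c:slope}.}\label{tab}
\begin{tabular}{l|c}
Continuous treatments & Smallest $K$\\ \hline
One (the others having at least three joint levels) & None\\
Two & 6\\
Three or more & 4
\end{tabular}
\end{table}

\section{Randomization-Based Causal Inference}\label{sec:inference}

\subsection{An Exact Test of Aggregation}

Fix a cancellation design. For its $k$th comparison, form matched pairs in which one unit received a dose $z\le p_k$ and the other a different dose $z'\ge q_k$. The doses may vary from pair to pair, so continuous treatments need not hit the design points exactly.

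Potential outcomes are fixed. We assume that assignments are independent across pairs and that each of the two assignments within a pair has probability at most $\pi_\Gamma=\Gamma/(1+\Gamma)$ \citep{rosenbaum02}. The case $\Gamma=1$ is randomization. With exact matching, this model arises when any two units with the same covariates have dose densities $f$ and $f'$, given their unobserved characteristics, satisfying
\begin{equation}\label{e:gamma}
f(z)f'(z')\le\Gamma f(z')f'(z)\qquad\text{for all }z,z'.
\end{equation}
See \citet{heng} for models in which the bound varies with the doses.

In comparison $k$, let $N_k$ be the number of pairs with unequal outcomes. Let $W_k$ be the number in which the unit at $z$ has the larger outcome. Define
\[
P_\Gamma=\max_k\ \Pr\{\mathrm{Binomial}(N_k,\pi_\Gamma)\ge W_k\},
\]
where $N_k$ and $W_k$ are held at their observed values.

\begin{proposition}\label{p:exact}
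Under $\Hagg$ and the assignment model above, $\Pr(P_\Gamma\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$ and all sample sizes.
\end{proposition}

Validity does not need Condition~\ref{c:slope}. The test combines the intersection--union principle \citep{berger} with the validity of one-sided randomization tests for bounded null hypotheses \citep{caughey}.

\subsection{Optimal Sample Size and Design Sensitivity}

Following \citet{rosenbaum04}, we evaluate power when the hypothesis is false and there is in fact no hidden bias.

\begin{condition}[Regular Outcome Distributions]\label{c:outcome}
Units are independent, and a unit with covariates $\mathbf x$ and dose $z$ has outcome law $P_{\mathbf x,F(z)}$. The laws $P_{\mathbf x,t}$, $\min F\le t\le\max F$, increase stochastically in $t$. There are $c_0,c_1>0$ such that, for all $\mathbf x$, all $t>t'$, and independent $Y\sim P_{\mathbf x,t}$ and $Y'\sim P_{\mathbf x,t'}$,
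\[
\Pr(Y>Y')-\Pr(Y<Y')\ge c_0\min(t-t',1),\qquad
\Big|\log\frac{dP_{\mathbf x,t}}{dP_{\mathbf x,t'}}\Big|\le c_1(t-t').
\]
\end{condition}

One example is a binary outcome whose risk $F(z)$ is bounded away from $0$ and $1$. Another is $Y=g_{\mathbf x}(F(z)+\varepsilon)$, with logistic $\varepsilon$ and arbitrary strictly increasing functions $g_{\mathbf x}$.

\begin{theorem}\label{t:power}
Assume Conditions~\ref{c:slope} and~\ref{c:outcome}, with $d\ge2$, $D=D(F)\in(0,1]$ and $\alpha\in(0,1/4)$. Let $\kappa\ge1$ be a factor from Theorem~\ref{t:main} with $D\le\kappa\delta_{r_*}(F)$.
\begin{enumerate}
\item[(a)] Some cancellation design of order at most $r_*$, depending on $F$, has the following property. Suppose that each comparison has $n$ pairs, exactly matched on covariates, whose doses $z\le p_k$ and $z'\ge q_k$ are within $\ell_1$-distance $D/(4\kappa L)$ of $p_k$ and $q_k$. Then $\Pr(P_\Gamma\le\alpha)\ge1-\alpha$ whenever
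\[
n\ge\frac{128\,\kappa^2\log(1/\alpha)}{c_0^2D^2}\qquad\text{and}\qquad\log\Gamma\le\frac{c_0D}{4\kappa}.
\]
\item[(b)] In any study of $N$ units, including a sequential randomized experiment with unrestricted doses, a level-$\alpha$ test of $\Hagg$ can have power $1-\alpha$ only if
\[
N\ge\frac{2\log\{1/(4\alpha)\}}{c_1^2D^2}.
\]
For a study confined to $K$ fixed doses, $D$ can be replaced by $D_K(F)$, and the power is at most $\alpha$ if $D_K(F)=0$.
\item[(c)] Suppose $\log\Gamma>4c_1D$. For any distribution of covariates and doses, the law of the observed data is reproduced by a population satisfying $\Hagg$ and \eqref{e:gamma}. Hence no test with level $\alpha$ under \eqref{e:gamma} has power above $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:locate}
As with other designs for discriminating between models \citep{atkinson}, the best doses depend on the alternative. Suppose a planning sample gives $\widehat F$ with $\sup|\widehat F-F|\le D/(8\kappa)$. A design of order at most $r_*$ that maximizes the margin of $\widehat F$ then has true margin at least $D/(2\kappa)$. Alternatively, list $J$ candidate comparisons in advance, and reject when those with sign-test $p$-value at most $\alpha/J$ contain a cancellation design. This has level $\alpha$ by \eqref{e:cancel} and Bonferroni's inequality, because the comparisons with $w(p)\le w(q)$ form a fixed family.
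\end{remark}

\section{Implications for Studies of Social Distancing}

The study planned by \citet{zhu} has $M=d=2$. Suppose that the outcome is oriented so that larger values are better and that more distancing never lowers it. By Theorem~\ref{t:lower}(a), the mean responses at the four doses of any one matched quadruple are compatible with a composite exposure, whatever the size of its interaction effect. Evidence against a composite in the mean response must link at least six doses.

Under Condition~\ref{c:slope}, six are also enough. One could use a planning sample of counties to choose three comparisons like those in Section~\ref{sec:example}, pair the remaining counties within each comparison, and report $P_\Gamma$. We have not analyzed these data, and monotonicity would need substantive support for each outcome.

\section{Discussion}

Under Condition~\ref{c:slope} with two or more continuous treatments, any failure of aggregation can be displayed, up to a constant factor, in two or three comparisons. This holds however small the failure is.

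Several limits remain. We have not optimized the exponent $C$, so Theorem~\ref{t:power} gives orders of magnitude and is not a sample-size formula. We do not know whether the factor $M$ is needed for mixed treatment types. Theorem~\ref{t:power} counts only the units in the matched comparisons. A cohort that contains them, or a planning sample that locates the doses, may need to be much larger, especially when $M$ is large. Finally, rejecting $\Hagg$ excludes a composite common to all units, but different units could still respond to different composites.

\appendix

\section{Proof of Theorem~\ref{t:main}(a)}

Fix $\delta>\delta_{r_*}(F)$. We write $O(\delta)$ for a quantity of absolute value at most $(2\Lambda)^C\delta$ with $C$ absolute, and $u\approx v$ for $u-v=O(\delta)$. A sum of polynomially many such errors, in $\Lambda$, is again $O(\delta)$. In an implication between such relations, the exponent in the conclusion depends only on those in the hypotheses. We nest these implications only a bounded number of times.

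We construct a composite $w$ such that
\begin{equation}\label{e:goal}
w(z)\le w(z')\quad\Longrightarrow\quad F(z)\le F(z')+M\,O(\delta).
\end{equation}
Then $\varphi(t)=\sup\{F(z):w(z)\le t\}$ is nondecreasing and $F\le\varphi\circ w\le F+M\,O(\delta)$. Letting $\delta\downarrow\delta_{r_*}(F)$ proves the result.

Subtract a constant so that $F(0)=0$. With $\be_m$ the coordinate vectors, label the continuous treatments so that $F(\be_2)\le F(\be_1)$ and, if $d\ge3$, $F(\be_1)\le F(\be_3)$. Omitted arguments of $F$ are zero. For points $p=(x_p,y_p)$ and $q=(x_q,y_q)$ of $[0,1]^2$, put
\[
\Delta(p,q)=F(x_p,y_q)-F(x_q,y_p)=-\Delta(q,p).
\]

\subsection*{Step 1: Approximate Cancellation Laws}

\begin{lemma}\label{l:laws}
(a) Let $S$ be a set of treatments containing a continuous one. Let $p,q,p',q'\in\cA$ satisfy $p=p'$ and $q=q'$ on $S$, and $p=q$ and $p'=q'$ off $S$. Suppose $\sum_{m>d}|p_m-q_m|\le1/\Lambda$. If $F(p)\approx F(q)$, then $F(p')\approx F(q')$.

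(b) For $o,p,q\in[0,1]^2$, if $\Delta(p,o)\approx0$ and $\Delta(q,o)\approx0$, then $\Delta(p,q)\approx0$.
\end{lemma}

\begin{proof}
(a) Let $\xi=|F(p)-F(q)|$, and suppose $\eta=F(p')-F(q')>\delta$. The comparisons $(p',q')$ and $(q,p)$ form a cancellation design. One at a time, lower the continuous coordinates in $S$ of both $p$ and $p'$ towards $0$, and raise those of both $q$ and $q'$ towards $1$. This preserves the cancellation property.

At the end of this motion we would have $F(q')-F(p')\ge\ell-L/\Lambda=0$. So we can stop when $F(p')-F(q')=\delta$. By then $F(q)-F(p)$ has risen by at least $(\eta-\delta)/\Lambda$, and it is still below $\delta$ because $\delta>\delta_2(F)$. Thus $\eta\le\delta+\Lambda(\xi+\delta)$. Exchanging the roles of $p,p'$ and $q,q'$ gives the other direction.

(b) First let $d=2$. The numbers $\Delta(p,q)$, $\Delta(q,o)$, $\Delta(o,p)$ are the three differences of a cancellation design. Suppose that the last two are at least $-\xi$, where $\xi\ge0$, and that $\Delta(p,q)>\delta+2\Lambda(\xi+\delta)$.

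Moving $p$ all the way to $(0,1)$ would make $\Delta(p,q)\le0$. Stop when it has fallen by $\Lambda(\xi+\delta)$. Then $\Delta(o,p)$ has risen by at least $\xi+\delta$. Next move $q$ towards $(1,0)$ until $\Delta(p,q)$ has fallen by the same amount again. This raises $\Delta(q,o)$ by at least $\xi+\delta$. All three differences are now at least $\delta$, contradicting $\delta>\delta_3(F)$. Exchanging $p$ and $q$ gives the other direction.

Now let $d\ge3$. It suffices to show that, for points $p_i=(x_i,y_i)$ with $\Delta(p_1,p_2)\approx0$, we have $\Delta(p_1,p_3)\approx0$ if and only if $\Delta(p_2,p_3)\approx0$. By symmetry assume $x_1\le x_2$. Since
\[
F(x_1,0,0)\le F(x_2,0,0)\le F(\be_1)\le F(\be_3)\le F(x_1,0,1),
\]
some $t$ satisfies $F(x_1,0,t)=F(x_2,0,0)$. By (a), $F(x_1,y,t)\approx F(x_2,y,0)$ for all $y$. In particular $F(x_1,y_1,t)\approx F(x_2,y_1,0)\approx F(x_1,y_2,0)$, so (a) gives $F(x_3,y_1,t)\approx F(x_3,y_2,0)$. Therefore
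\[
\Delta(p_2,p_3)\approx F(x_1,y_3,t)-F(x_3,y_1,t).
\]
By (a) once more, the right side is $O(\delta)$ if and only if $\Delta(p_1,p_3)$ is.
\end{proof}

\subsection*{Step 2: Almost Commuting Translations}

In Steps 2--4 we measure the first two treatments in outcome units, replacing $x$ by $F(x,0)$ and $y$ by $F(0,y)$. Then $F(x,y)$ becomes an operation $x\oplus y$ on $[0,R_1]\times[0,R_2]$, where $\ell\le R_2\le R_1\le L$. It satisfies $x\oplus0=x$ and $0\oplus y=y$, and its slopes in each argument lie in $[1/\Lambda,\Lambda]$.

For $s\in[0,R_2]$, define $T_sx=\min(x\oplus s,R_1)$ on $[0,R_1]$. There is $\eta_0=O(\delta)$ with
\begin{equation}\label{e:comm}
|T_sT_tx-T_tT_sx|\le\eta_0\qquad\text{for all }s,t,x.
\end{equation}
Indeed, if $x\oplus s$ or $x\oplus t$ exceeds $R_1$, both terms equal $R_1$. Otherwise apply Lemma~\ref{l:laws}(b) with $o=(x,0)$, $p=(x\oplus s,s)$ and $q=(x\oplus t,t)$.

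Errors do not grow exponentially under composition. If $T$ is a composition of $n$ of these maps and $x\le x'$, then
\begin{equation}\label{e:noamp}
0\le Tx'-Tx\le\Lambda^2(x'-x+n\eta_0).
\end{equation}
To see this, put $h_j=\Lambda(x'-x+j\eta_0)$. If $h_n>R_2$, the claim follows from $R_1\le\Lambda R_2$. Otherwise $x'\le T_{h_0}x$. By \eqref{e:comm}, for $j<n$ the inequality $u'\le T_{h_j}u$ implies
\[
T_su'\le\min(T_{h_j}T_su+\eta_0,R_1)\le T_{h_{j+1}}T_su .
\]
By induction, $Tx'\le T_{h_n}Tx\le Tx+\Lambda h_n$, which is \eqref{e:noamp}.

For a list with entries in $[0,R_2]$, define its \emph{value} by
\[
\ls{s_1,\dots,s_n}=T_{s_n}\cdots T_{s_1}0\ \le\ \Lambda\sum_is_i .
\]
We write $s^{[j]}$ for $j$ copies of $s$. Lists of length polynomial in $\Lambda$ obey two rules.
\begin{itemize}
\item[(R1)] Permuting the entries changes the value by $O(\delta)$. This follows from \eqref{e:comm} and \eqref{e:noamp}, using at most $n^2$ adjacent swaps.
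\item[(R2)] Replacing a sublist by its value, if that value is at most $R_2$, changes the value of the list by $O(\delta)$. This is exact for an initial sublist, and follows from (R1) otherwise.
\end{itemize}

\subsection*{Step 3: A Self-Similar Scale}

Let $N=\lceil2\Lambda^2\rceil$ and $e=R_2/(2N\Lambda^2)$, and put $Q(x)=\ls{x^{[N]}}$ for $0\le x\le2\Lambda e$. Lists of $N$ entries in this range have value at most $R_2$, and no truncation at $R_1$ occurs in them. Hence $Q$ is continuous and strictly increasing. Change the entries from $x$ to $x'\ge x$ one at a time, each time using (R1) to move the changing entry to the end. This gives
\begin{equation}\label{e:expand}
Q(x')-Q(x)\ge N(x'-x)/\Lambda-O(\delta).
\end{equation}

Consider the nondecreasing functions $\psi:[0,1]\to[0,e]$ with $\psi(0)=0$ and $\psi(1)=e$. They form a complete lattice. Extend each to a nondecreasing function on $[0,\infty)$ by $\psi(s+1)=T_e\psi(s)$, so that $\psi(N)=Q(e)$. The map sending $\psi$ to $s\mapsto Q^{-1}(\psi(Ns))$ takes the lattice to itself and preserves order. Every order-preserving self-map of a complete lattice has a fixed point \citep{tarski}. We thus obtain $\psi$ with
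\begin{equation}\label{e:fixed}
Q(\psi(s))=\psi(Ns),\qquad0\le s\le1.
\end{equation}
The limit $\psi(0+)$ is a fixed point of $Q$, and $Q(x)>x$ for $x>0$. So $\psi(0+)=0$.

We claim that
\[
E=\sup_{s,t\in[0,1]}|\psi(s)\oplus\psi(t)-\psi(s+t)|=O(\delta).
\]
Given $s,t\in[0,1]$, write $Ns=s'+i$ and $Nt=t'+j$, with $s',t'\in[0,1]$ and integers $0\le i,j<N$. Both $\psi(s)\oplus\psi(t)$ and $\psi(s+t)$ are at most $e\oplus e\le2\Lambda e$, and all lists below have value at most $R_2$. By (R1), (R2) and \eqref{e:fixed},
\begin{align*}
Q(\psi(s)\oplus\psi(t))&\approx\ls{\psi(s)^{[N]},\psi(t)^{[N]}}\approx\ls{\psi(Ns),\psi(Nt)}\approx\ls{e^{[i+j]},\psi(s')\oplus\psi(t')},\\
Q(\psi(s+t))&\approx\psi(Ns+Nt)\approx\ls{e^{[i+j]},\psi(s'+t')}.
\end{align*}
The first relation in the second line is \eqref{e:fixed} when $s+t\le1$. When $s+t>1$, it follows from $Q(\psi(s+t-1)\oplus e)\approx\ls{\psi(s+t-1)^{[N]},e^{[N]}}=\psi(Ns+Nt)$.

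The two final lists differ only in their last entry, so their values differ by at most $\Lambda E$. Now \eqref{e:expand} gives $NE/\Lambda\le\Lambda E+O(\delta)$. Since $N\ge2\Lambda^2$, the claim follows.

Let $J=\lceil\Lambda R_1/e\rceil$, which is bounded by a polynomial in $\Lambda$. Each application of $T_e$ adds at least $e/\Lambda$ until $R_1$ is reached, so $\psi(J)=R_1$. Take $s,t\in[0,J]$ with $\psi(t)\le R_2$, and now write $s=s'+i$ and $t=t'+j$ with $s',t'\in[0,1]$ and integers $i,j\ge0$. Then
\begin{equation}\label{e:global}
T_{\psi(t)}\psi(s)=\ls{\psi(s'),e^{[i]},\psi(t)}\approx\ls{e^{[i+j]},\psi(s')\oplus\psi(t')}\approx\ls{e^{[i+j]},\psi(s'+t')}\approx\psi(s+t).
\end{equation}

\subsection*{Step 4: The First Two Treatments}

Let $\eta=O(\delta)$ be a positive bound for the total error in \eqref{e:global}. If $\eta\ge R_1/2$, the range of $F$ is at most $ML=M\,O(\delta)$, and \eqref{e:goal} holds with $w=0$. So assume $\eta<R_1/2$, and for $\theta>0$ define
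\[
\chi(s)=\theta s+\Big(1+\frac{2\eta}{R_1}\Big)\int_0^1\psi(s+\theta su)\,du .
\]
This function is continuous and strictly increasing, with $\chi(0)=0$. By \eqref{e:global} and $\psi(0+)=0$, we have $\psi\le\chi\le\psi+O(\delta)$ on $[0,J]$ when $\theta$ is small. Define $B\le A\le J$ by $\chi(A)=R_1$ and $\chi(B)=R_2$.

If $s+t\le A$ and $t\le B$, then $\psi(t)\le R_2$ and $\psi(s+t)\le R_1/(1+2\eta/R_1)<R_1-\eta$. Hence the left side of \eqref{e:global} is not truncated, and
\begin{equation}\label{e:triangle}
\chi(s)\oplus\chi(t)\approx\chi(s+t)\qquad(s,t\ge0,\ s+t\le A,\ t\le B).
\end{equation}

Next let $s,s'\in[0,A]$ and $t,t'\in[0,B]$ satisfy $s+t=s'+t'$. Put $\rho=s-t'=s'-t$, $p=(\chi(s),\chi(t'))$ and $q=(\chi(s'),\chi(t))$. Take $o=(\chi(\rho),0)$ if $\rho\ge0$, and $o=(0,\chi(-\rho))$ otherwise. In both cases \eqref{e:triangle} gives $\Delta(p,o)\approx0$ and $\Delta(q,o)\approx0$. By Lemma~\ref{l:laws}(b),
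\begin{equation}\label{e:plane}
\chi(s)\oplus\chi(t)\approx\chi(s')\oplus\chi(t').
\end{equation}

\subsection*{Step 5: The Remaining Treatments}

Return to the original coordinates. Set $a_1(x)=\chi^{-1}(F(x,0))$ and $a_2(y)=\chi^{-1}(F(0,y))$, which are increasing homeomorphisms onto $[0,A]$ and $[0,B]$. For $v=(z_3,\dots,z_M)$ and $0\le\rho\le A+B$, write
\[
F[s,t;v]=F\big(a_1^{-1}(s),a_2^{-1}(t),v\big),\qquad
\Phi(\rho,v)=F\Big[\frac{\rho A}{A+B},\frac{\rho B}{A+B};v\Big].
\]
By \eqref{e:plane} and Lemma~\ref{l:laws}(a) with $S=\{1,2\}$, we have $F[s,t;v]\approx\Phi(s+t,v)$.

Fix $m\ge3$ and levels $u\le u'\le u+1/\Lambda$ of treatment $m$. Call $c\in[0,B]$ an \emph{offset} for $(u,u')$ if $F[0,c;u\be_m]\approx F[0,0;u'\be_m]$. The step from $u$ to $u'$ raises $F$ by at most $\ell$, so a unique $c=c(u,u')$ gives equality. Let $v$ and $v'$ differ only in treatment $m$, where they equal $u$ and $u'$. Every offset $c$ satisfies
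\begin{equation}\label{e:offset}
\Phi(\rho+c,v)\approx\Phi(\rho,v'),\qquad0\le\rho\le A+B-c .
\end{equation}
Indeed, Lemma~\ref{l:laws}(a) with $S=\{2,m\}$ gives $F[s,c;v]\approx F[s,0;v']$ for all $s$, which is \eqref{e:offset} for $\rho\le A$. Taking $\rho=A-c$ gives $F[A,0;v]\approx F[A-c,0;v']$. Lemma~\ref{l:laws}(a) with $S=\{1,m\}$ then gives $F[A,t;v]\approx F[A-c,t;v']$ for all $t$, which covers the remaining $\rho$.

Let $u_0=0$, and let $u_{i+1}$ be the largest level not exceeding $u_i+1/\Lambda$. These \emph{anchors} reach the top level in at most $2\Lambda+1$ steps. Define a nondecreasing $a_m$ by $a_m(0)=0$ and
\[
a_m(u)=a_m(u_i)+c(u_i,u),\qquad u_i\le u\le u_{i+1}.
\]
For $u_i\le u\le u'\le u_{i+1}$, two uses of \eqref{e:offset} give
\[
\Phi(0,u'\be_m)\approx\Phi(c(u_i,u'),u_i\be_m)\approx\Phi(a_m(u')-a_m(u),u\be_m).
\]
So $a_m(u')-a_m(u)$ is an offset for $(u,u')$.

Put $w=\sum_ma_m$, and let $w(z)\le w(z')$. Represent each dose by $(\rho,v)$, where $\rho=a_1(z_1)+a_2(z_2)$. We pass from $z$ to $z'$ by moves of two kinds.
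\begin{itemize}
\item Each treatment $m\ge3$ moves monotonically to its target, stopping at each anchor on the way, while $\rho$ changes so as to keep $w$ fixed. There are at most $M(2\Lambda+1)$ such moves. By \eqref{e:offset}, each changes $\Phi$ by $O(\delta)$.
\item The value of $\rho$ is raised by a total of $w(z')-w(z)$, in pieces of size at most $B$. These moves do not decrease $\Phi$.
\end{itemize}
It remains to order the moves so that $\rho$ stays in $[0,A+B]$. Each changes $\rho$ by at most $B\le(A+B)/2$. Raising a treatment weakly lowers $\rho$, and all other moves weakly raise it. While both types remain, use the first type if $\rho\ge(A+B)/2$ and the second otherwise. Once only one type remains, $\rho$ moves monotonically to its final value, which lies in $[0,A+B]$. This proves \eqref{e:goal}. \qed

\section{Proof of Theorem~\ref{t:main}(b)}

Fix $\delta>\delta_r(F)$, with the same conventions for $O(\delta)$. Let $g=\lceil256\Lambda^2\rceil+1$. If $M<g$, part (a) suffices. Otherwise split the treatments into $g$ groups whose sizes differ by at most one.

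\subsection*{Step 1: A Coarse Outcome Scale}

For $t\in[0,1]^g$, let $\widetilde F(t)$ be the value of $F$ when every treatment in group $i$ equals $t_i$. Rescale $F$ and $\delta$ so that the slopes of $\widetilde F$ lie in $[1,2\Lambda]$. Since $\delta_2(\widetilde F)\le\delta_2(F)<\delta$, statement \eqref{e:goal} provides a composite $\widetilde w=\sum_{i\le g}a_i$ and a positive $h=O(\delta)$ such that
\begin{equation}\label{e:order}
\widetilde F(t)\ge\widetilde F(t')+h\quad\Longrightarrow\quad\widetilde w(t)>\widetilde w(t').
\end{equation}
If $h>1/(32\Lambda^2)$, the range of $F$ is at most $2\Lambda g=O(\delta)$, and we are done. Assume the contrary.

By \eqref{e:order}, for $i\ne j$ and $b\ge h$, every increment of $a_i$ over length $b$ is smaller than every increment of $a_j$ over length $4\Lambda b$. Passing through a third group, every increment of any $a_i$ over length $h$ is smaller than every increment of any $a_j$ over length $16\Lambda^2h$. In particular, the supremum of the increments over length $h$ is positive. Rescale $\widetilde w$ so that it equals $h$. Then
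\begin{equation}\label{e:bilip}
\frac{s'-s}{16\Lambda^2}-h\le a_i(s')-a_i(s)\le s'-s+h\qquad(s\le s').
\end{equation}
In particular, $a_i(1)-a_i(0)\in[1/(32\Lambda^2),2]$.

For $z\in\cA$, let $z^{(i)}$ agree with $z$ on group $i$ and vanish elsewhere. Define $t_i(z)$ by $\widetilde F(t_i(z)\be_i)=F(z^{(i)})$, and put
\[
H_i(z)=a_i(t_i(z)),\qquad H=\sum_iH_i .
\]
Each $H_i$ is nondecreasing and depends only on group $i$. Applying Lemma~\ref{l:laws}(a) to one group at a time and adding the errors gives $F(z)\approx\widetilde F(t_1(z),\dots,t_g(z))$.

Define $\sigma(z)$ by $F(\sigma,\dots,\sigma)=F(z)$. By \eqref{e:order} and monotonicity, $H(z)$ lies between the values of $\sum_ia_i$ at two points of $[0,1]$ within $O(\delta)$ of $\sigma(z)$. So \eqref{e:bilip} gives $H(z)\approx\sum_ia_i(\sigma(z))$. Also $\sigma(z)$ is an increasing function of $F(z)$, with slope between $1/(2\Lambda g)$ and $1/g$. Using \eqref{e:bilip} again,
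\begin{equation}\label{e:two}
\begin{aligned}
H(z)-H(z')&\le(2\Lambda)^C\{(F(z)-F(z'))_++\delta\},\\
F(z)-F(z')&\le(2\Lambda)^C\{(H(z)-H(z'))_++\delta\}.
\end{aligned}
\end{equation}

\subsection*{Step 2: From Minima to Averages}

We show that every cancellation design of order $r$ satisfies
\begin{equation}\label{e:avg}
\frac1r\sum_{k=1}^r\{H(p_k)-H(q_k)\}=O(\delta).
\end{equation}
Reversing all comparisons changes the sign, so it suffices to prove the upper bound for each $H_i$. Put $D_k'=H_i(p_k)-H_i(q_k)\in[-2,2]$, and let $\bar D'$ be their average. The numbers $D'_k-\bar D'$ lie in $[-4,4]$ and sum to zero. Order them so that the partial sums $b_k=\sum_{j<k}(D'_j-\bar D')$ stay in $[-4,4]$, by always adding a term whose sign opposes that of the current sum.

The nondecreasing function $V=\sum_{j\ne i}a_j$ satisfies $V(1)-V(0)\ge(g-1)/(32\Lambda^2)\ge8$, and its jumps are at most $gh$. So we can choose $s_k$ with $V(s_k)\approx V(0)+4+b_k$, and with $s_{r+1}=s_1$. Reset all treatments outside group $i$ to $s_k$ in $p_k$, and to $s_{k+1}$ in $q_k$. The result is a cancellation design of order $r$ whose differences in $H$ are
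\[
D'_k+V(s_k)-V(s_{k+1})\approx\bar D'.
\]
One of its differences in $F$ is below $\delta$. By \eqref{e:two}, $\bar D'\le O(\delta)$, proving \eqref{e:avg}.

\subsection*{Step 3: Recombination}

We use the fact that repeated recombination produces independent coordinates, an idea from population genetics \citep{geiringer}. Restrict $H$ to a finite product grid, so fine that rounding a dose down to the grid changes $F$ by at most $\delta$. By linear programming duality, the uniform distance from $H$ to the additive functions on the grid is
\[
\tfrac12\max\{E_\mu H-E_\nu H:\ \mu,\nu\text{ are probability laws with the same one-dimensional marginals}\}.
\]

Label the treatments by distinct base-$r$ strings of length $J=\lceil\log M/\log r\rceil$, and put $\mu_0=\mu$. At stage $j$, draw $p_1,\dots,p_r$ independently from $\mu_{j-1}$. Form $q_k$ by taking treatment $m$ from $p_{k+b}$, where $b$ is the $j$th digit of the label of $m$ and indices are taken modulo $r$. The $q_k$ have a common law $\mu_j$, and the pairs $(p_k,q_k)$ form a cancellation design. By \eqref{e:avg}, $E_{\mu_j}H\approx E_{\mu_{j-1}}H$.

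By induction, the blocks of treatments defined by the first $j$ digits are independent under $\mu_j$. So $\mu_J$ is the product of the marginals of $\mu$, and it equals $\nu_J$. Hence $H$ is within $J\,O(\delta)$ of an additive function $w_0$ on the grid.

The function $w(z)=\max_{z'\le z}w_0(z')$ is additive and nondecreasing. It obeys the same error bound because $H$ is nondecreasing. Extend $w$ to $\cA$ by rounding down. By \eqref{e:two}, $w(z)\le w(z')$ implies $F(z)\le F(z')+J\,O(\delta)$. We conclude as after \eqref{e:goal}. \qed

\section{Proof of Theorem~\ref{t:lower}}

\paragraph{Part (a).}
We use the duality argument of \citet{scott}. On a finite set $\cB$, the surface $F$ agrees with an aggregable one if some composite has $w(p)>w(q)$ whenever $p,q\in\cB$ and $F(p)>F(q)$. Up to constants, composites on $\cB$ are the nonnegative combinations of the indicators $1\{z_m\ge c\}$.

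Suppose no such composite exists. By the theorem of the alternative, there are weights $\lambda_{pq}\ge0$ on the pairs with $F(p)>F(q)$, not all zero, with the following property. The signed measure $\sigma$ that puts mass $\lambda_{pq}$ at $p$ and $-\lambda_{pq}$ at $q$, summed over pairs, satisfies $\sigma\{z_m\ge c\}\le0$ for all $m$ and $c$. Call points of positive mass \emph{winners} and points of negative mass \emph{losers}. Then:
\begin{itemize}
\item[(i)] Some winner $p^*$ has a larger value of $F$ than every loser, and some loser has a smaller value than every winner. To see this, take the highest and lowest points occurring in the weighted pairs.
\item[(ii)] In each coordinate, every loser is at least as large as the smallest winner, and some loser is at least as large as the largest winner. This follows because $\sigma$ has total mass zero and $\sigma\{z_m\ge c\}\le0$.
\end{itemize}
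If the coordinatewise minimum of the winners were itself a winner, all losers would dominate it by (ii). This contradicts (i), since $F$ is nondecreasing. So there are at least two winners. Reversing all orders shows that there are at least two losers, so $|\cB|\ge4$.

If $F$ depends on two treatments, project $\cB$ onto them and assume $M=2$. Suppose there are exactly two winners. They are incomparable, so $p^*$ is the smaller in one coordinate and the larger in the other. By (ii), some loser dominates $p^*$ in both coordinates, contradicting (i). There are therefore at least three winners and, symmetrically, three losers. So $|\cB|\ge6$.

\paragraph{Part (b).}
Write $z=(x,v)$. Code the first levels of each discrete treatment as $0,1/3,2/3$, as far as they exist, and any further levels in $(2/3,1]$. Choose two indicators $i(v)$ and $j(v)$ of the form $1\{v_m\ge c\}$, with $c\in\{1/3,2/3\}$, such that the patterns $(i,j)=(0,0),(1,0),(1,1)$ occur, say at $v^0,v^1,v^2$. Take an integer $n>K$, put $u=1/(4n)$, and define
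\[
g(x)=x+u+\frac{u}{4\pi}\sin\frac{2\pi x}{u},\qquad F(x,v)=g^{i(v)}(x)+\frac{j(v)}4 ,
\]
where powers denote iteration. Condition~\ref{c:slope} holds with $\ell=1/2$ and $L=3/2$. The map $g$ commutes with translation by $1/4$, and it takes each interval $I_k=[ku,(k+1)u]$ onto $I_{k+1}$.

Given $K$ doses, there is a residue $k$ modulo $n$ such that no dose has $x$ in the interior of an interval in that residue class. On those intervals replace $g$ by $x\mapsto g^{-(n-1)}(x+1/4)$. The resulting increasing homeomorphism $\tilde g$ of $\mathbb R$ commutes with translation by $1/4$. It satisfies $\tilde g^n(x)=x+1/4$ on $I_k$, and hence everywhere.

Set $a(x)=x/u$ on $I_0$, and extend it to an increasing homeomorphism by $a(\tilde g(x))=a(x)+1$. The surface
\[
\tilde g^{i(v)}(x)+j(v)/4=a^{-1}\{a(x)+i(v)+nj(v)\}
\]
is aggregable and agrees with $F$ at the $K$ doses. So $D_K(F)=0$.

Now suppose that $F$ is within $\varepsilon$ of $\varphi(a(x)+c(v))$, for some composite $a(x)+c(v)$ and nondecreasing $\varphi$. Put $c_1=c(v^1)-c(v^0)$ and $c_2=c(v^2)-c(v^1)$. Start at $x_0=u/4$, where $g^n(x_0)>x_0+1/4$, and set $x_{k+1}=g(x_k)-3\varepsilon$. For small $\varepsilon$, the points $x_0,\dots,x_n$ lie in $[0,1]$.

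Comparing $(x_k,v^1)$ with $(x_{k+1},v^0)$ gives $a(x_{k+1})-a(x_k)<c_1$. Also $F(x_0,v^2)=F(x_0+1/4,v^1)$, so for small $\varepsilon$ comparing $(x_n,v^1)$ with $(x_0,v^2)$ gives $a(x_n)-a(x_0)>c_2$. Hence $nc_1>c_2$. Starting instead at $3u/4$, where $g^n(x_0)<x_0+1/4$, and using $x_{k+1}=g(x_k)+3\varepsilon$ gives $nc_1<c_2$. This contradiction shows that $D(F)>0$.

\paragraph{Part (c).}
The construction adapts the entropy example of \citet{ribe}. Let $n=\lfloor M/2\rfloor$, and take the grid of $2n$ equally spaced points from $0$ to $1$. Let $\upsilon$ be the uniform law on the grid. For $x\in[0,1]$, let $\beta(x)$ be the law with mean $x$ on the two neighbouring grid points. With $\Ent$ denoting Shannon entropy, define
\[
\rho(z)=\frac\upsilon2+\frac1{4n}\sum_{m\le2n}\beta(z_m),\qquad F(z)=\sum_{m\le M}z_m+\eta\Ent(\rho(z)).
\]
All entries of $\rho(z)$ are at least $1/(4n)$, so $\Ent(\rho(z))$ is Lipschitz in $z$. For small $\eta>0$, the slopes of $F$ lie in $[1/2,3/2]$.

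Let $s_1,\dots,s_n$ be the grid points below $1/2$. For $i\le n$, give treatments $(2i-1,2i)$ the levels $(s_{i+k},1-s_{i+k})$ in $p_k$ and $(s_k,1-s_k)$ in $q_k$, with indices modulo $n$. Set any remaining treatment to $0$. This is a cancellation design of order $n$ in which all doses have the same coordinate sum. We have $\rho(p_k)=\upsilon$, while
\[
\Ent(\rho(q_k))\le\tfrac12\log(2n)+\tfrac12\log2+\log2 .
\]
So the margin is at least $(\eta/2)\log(n/4)$. Since $n/4\ge M/9$, inequality \eqref{e:easy} gives $D(F)\ge(\eta/4)\log(M/9)$.

Now let $|\cB|\le K$. By duality, the distance on $\cB$ from $F$ to the cone of composites is the maximum of $(E_\mu F-E_\nu F)/2$. Here $\mu$ and $\nu$ range over laws on $\cB$ such that each marginal of $\mu$ is stochastically below that of $\nu$. By randomly raising the coordinates of a draw from $\mu$, we obtain a law $\mu'$ with the marginals of $\nu$ and with $E_{\mu'}F\ge E_\mu F$. The means of $\sum_mz_m$ and of $\rho$ agree under $\mu'$ and $\nu$. Since entropy is concave and $\nu$ has at most $K$ atoms,
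\[
E_{\mu'}\Ent(\rho)\le\Ent(E_\nu\rho)\le E_\nu\Ent(\rho)+\log K .
\]
Composites are aggregable, so $D_K(F)\le(\eta/2)\log K$. \qed

\section{Proofs for Section~\ref{sec:inference}}

\paragraph{Proof of Proposition~\ref{p:exact}.}
By \eqref{e:cancel}, some fixed $k$ has $w(p_k)\le w(q_k)$. In each pair of that comparison $w(z)\le w(z')$, so both units satisfy $Y(z)\le Y(z')$. If one assignment contributes to $W_k$, say $Y_1(z)>Y_2(z')$, then
\[
Y_2(z)\le Y_2(z')<Y_1(z)\le Y_1(z').
\]
So the other assignment gives unequal outcomes and does not contribute to $W_k$. Let $n_0$ be the fixed number of such pairs. Then $N_k\ge n_0$, and $W_k$ is stochastically at most $\mathrm{Binomial}(n_0,\pi_\Gamma)$. Therefore $P_\Gamma$ is at least the valid $p$-value $\Pr\{\mathrm{Binomial}(n_0,\pi_\Gamma)\ge W_k\}$. \qed

\paragraph{Proof of Theorem~\ref{t:power}.}
(a) By compactness, $\delta_{r_*}(F)$ is attained, so some design has margin at least $D/\kappa$. Every pair then has $F(z)-F(z')\ge D/(2\kappa)$. Put $b=c_0D/(2\kappa)$.

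The statistic $2W_k-N_k$ is a sum of $n$ independent terms in $[-1,1]$, each with mean at least $b$. By Hoeffding's inequality, it is at least $nb/2$ except with probability at most $e^{-nb^2/8}\le\alpha^4$. Also $\pi_\Gamma-1/2\le(\log\Gamma)/4\le b/8$. Outside the exceptional event we thus have $W_k-\pi_\Gamma N_k\ge nb/8$. A second use of Hoeffding's inequality bounds the $k$th $p$-value by $e^{-nb^2/32}\le\alpha$. There are at most three comparisons, and $3\alpha^4\le\alpha$.

(b) For $\varepsilon>D$, choose an aggregable $G$ within $\varepsilon$ of $F$, and truncate it to $[\min F,\max F]$. Give each unit an independent uniform variable $U$, and let $Y(z)$ be the $U$-quantile of $P_{\mathbf x,G(z)}$. This population satisfies $\Hagg$.

For one unit, the log likelihood ratio $\lambda$ of $P_{\mathbf x,F(z)}$ to $P_{\mathbf x,G(z)}$ satisfies $|\lambda|\le c_1\varepsilon$. Under the first law $Ee^{-\lambda}=1$, so Hoeffding's lemma gives $E\lambda\le c_1^2\varepsilon^2/2$. By the chain rule, the Kullback--Leibler divergence $\mathrm{KL}$ between the two laws of the whole study is at most $Nc_1^2\varepsilon^2/2$.

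By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$. Hence $\mathrm{KL}\ge\log\{1/(4\alpha)\}$, and we let $\varepsilon\downarrow D$. For $K$ fixed doses, $G$ need only be close to $F$ at those doses, so any $\varepsilon>D_K(F)$ will do. If $D_K(F)=0$, the divergence can be made arbitrarily small, and Pinsker's inequality bounds the power by $\alpha$.

(c) Choose $\varepsilon>D$ with $4c_1\varepsilon\le\log\Gamma$, and define $G$ and $Y(z)$ as in (b). Fix $\mathbf x$. Let $f_0$ be the given dose density, and let $R(z,U)$ be $dP_{\mathbf x,F(z)}/dP_{\mathbf x,G(z)}$ evaluated at $Y(z)$. Give $(Z,U)$ the joint density $f_0(z)R(z,u)$.

Since $\int_0^1R(z,u)\,du=1$, the dose has density $f_0$, and the outcome given $Z=z$ has law $P_{\mathbf x,F(z)}$. The potential outcomes still satisfy $\Hagg$. Given $U=u$, the dose density is proportional to $f_0(z)R(z,u)$, and $|\log R|\le c_1\varepsilon$. The normalizing constants and $f_0$ cancel in \eqref{e:gamma}, which therefore holds. \qed

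\end{document}
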